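# Worst-Case Regret of Route Guidance with Limited Forecasts in Slowly Varying Dynamic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by the choice between anticipatory and quasi-dynamic route guidance, we ask how much time a driver must lose when link travel times are known only $h$ time units ahead. We consider two-way networks whose travel times stay within a factor $\rho$ of free flow and change at relative rate at most $\lambda$. Let $H$ be the larger of the network's Gromov hyperbolicity constant and its longest link, and suppose that $\lambda H$ is small. For trips of optimal duration at most $T$, where $T\ge h+5\sqrt{H/\lambda}$, the least possible worst-case loss is

$$H\,\frac{e^{\lambda T}-1}{e^{\lambda\Delta}-1},\qquad \Delta=h+\sqrt{H/\lambda},$$

up to factors depending on $\rho$, until this quantity reaches order $1/\lambda$. Thereafter the loss grows linearly. The lower bound holds for every randomized rule, on two parallel roads with an interchange at every node. It is attained in every network by re-routing at intervals $\Delta$. Without forecasts, much more frequent re-routing is provably worse. We also show that in every network with sufficiently short links, the worst-case relative value of anticipation on trips of duration at most $1/\lambda$ lies between constant multiples of $\lambda H$ and $\sqrt{\lambda H}$.

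## 1 Introduction

A guidance system which knows how link travel times will evolve can find a fastest route as cheaply as in a static network, provided that leaving later never means arriving earlier. This is the main result of Kaufman and Smith [7]. They also simulated this *anticipatory* routing against *quasi-dynamic* routing, in which a static shortest path is repeatedly recomputed from the latest measurements. Anticipation saved 9% for vehicles departing while the two methods disagreed. Their report ends with the hypothesis that quasi-dynamic routing loses little when choices come often and a poor choice is cheap to undo. They note that the frequency of updates should also matter, and they leave aside the problem of forecasting.

We study these questions in the worst case, for two-way networks whose travel times are bounded and vary slowly. We will show that cheap reversal does help, but only on trips whose duration exceeds the forecast horizon by at most a logarithmic term. On much longer trips no rule, however elaborate, improves appreciably on the guarantee of the free-flow route. We will also find the best interval between updates, and identify the geometric property of a network which corresponds to ease of reversal.

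## 2 Literature Review and Synopsis

Worst-case routing with incomplete information was studied by Papadimitriou and Yannakakis [10] and by Bar-Noy and Schieber [1]. In their Canadian traveller problem a blockage is discovered on reaching it. Westphal [12] showed that with $k$ blockages the best deterministic ratio is $2k+1$. Our driver instead sees the whole network and lacks only its future. Bounds on the rate of change of travel times were used by Kontogiannis and Zaroliagis [8] to build distance oracles when the future is known. We know of no earlier worst-case bounds on the value of forecasts in terms of such a rate.

The closest results concern online optimization with switching costs. Lin, Liu, Wierman and Andrew [9] obtain a relative loss inversely proportional to the forecast window. Chen, Comden, Liu, Gandhi and Wierman [4] study how long to commit to a plan when forecasts are noisy. We borrow from this work the idea of paying one switching cost per planning period. In those models, however, a loss does not alter the times at which later costs are met. In a dynamic network it does, and losses compound. We will prove a lower bound with the exact exponential rate of compounding (Theorem 2), and a matching upper bound for general network topologies (Theorem 5).

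Falek, Gallais, Pelsser, Julien and Theoleyre [5] ask empirically when and how often re-routing is worthwhile. Graf, Harks and Sering [6] show that traffic which always follows currently shortest paths can circulate forever because of the queues it creates. We will determine the order of the worst-case loss of quasi-dynamic routing as a function of its update interval (Theorem 6).

Finally, Papasoglu [11] proved that a graph is hyperbolic if geodesics with common endpoints stay uniformly close. Pomroy extended this to nearly geodesic paths in general geodesic spaces; see Chatterji and Niblo [3]. We will use a local form of their theorem to prove a lower bound in every network with short links (Theorem 8).

## 3 Modelling Route Guidance in Slowly Varying Networks

Consider a finite connected network in which each link may be travelled in both directions and has free-flow time $\ell_{ij}=\ell_{ji}>0$. A vehicle entering link $(i,j)$ at time $t$ leaves it at time $t+c_{ij}(t)$. Fix $\rho>1$ and $\lambda>0$. A *scenario* is a choice of the functions $c_{ij}$ satisfying two assumptions.

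**Assumption 1** $\ \ell_{ij}\le c_{ij}(t)\le\rho\,\ell_{ij}$ for all $t\ge0$.

**Assumption 2** $\ c_{ij}(t)\le e^{\lambda|t-s|}c_{ij}(s)$ for all $s,t\ge 0$.

Regard each link as a segment of length $\ell_{ij}$. Write $d$ for the resulting distance, and call its shortest paths *geodesics*. Let $H$ be the least number, no smaller than any $\ell_{ij}$, such that in every triangle of geodesics each point of one side is within $H$ of the union of the other two. Apart from the allowance for link lengths, this is the Gromov hyperbolicity constant.

The letters $\kappa$ and $C$ denote small and large positive constants which depend only on $\rho$ and may change from line to line. **We assume throughout that $\lambda H\le\kappa$.** Then $t+c_{ij}(t)$ is nondecreasing, which is the first-in-first-out condition of [7]. By Theorems 2 and 4 of [7], Dijkstra's method finds a fastest path which reaches each of its nodes as early as possible. "Fastest path" will always mean such a path. Trips start at time 0, and $T^*$ denotes the optimal trip time.

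A *rule with horizon $h\ge0$* knows the network, $\rho$ and $\lambda$, and may wait and randomize. For each outcome of its coins, its movements up to time $t$ depend only on the scenario up to time $t+h$. Its *regret* on a trip is its trip time minus $T^*$. Let $\mathrm{Reg}(T)$ be the supremum of its expected regret over all origins, destinations and scenarios with $T^*\le T$.

*Periodic re-routing* with interval $\Delta\ge h$, $\Delta>0$, is the following rule. At node $x_k$ and time $t_k$, compute a fastest path to the destination for the *frozen* travel times $c_{ij}(\min\{t,t_k+h\})$. Follow it until the destination is reached, or until a node is reached at time $t_k+\Delta$ or later. That node and time are $x_{k+1}$ and $t_{k+1}$. For $h=0$ this is quasi-dynamic routing.

A small example shows why $\Delta$ matters. Take a ladder with unit links, whose two rails have $N=\lceil3/\lambda\rceil$ links each. Rungs always take time 1. Links on the first rail take time $e^\lambda$ at even integer times and 1 at odd integer times, and the second rail does the opposite. In between, logarithms of travel times vary linearly. A quasi-dynamic driver starts at one end of the first rail, is bound for the far end of the ladder, and re-routes at every node.

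Staying on the slow rail appears to cost at least $N+3$. Crossing at once appears to cost at most $N+2$, and crossing later appears strictly worse. So the driver crosses, and at time 1 is again on the slow rail. The driver never arrives, although no link is ever more than a factor $e^\lambda$ from free flow.

Our bounds will be expressed through

$$K=H+\lambda(\Delta-h)^2,\qquad G(T)=\frac{e^{\lambda T}-1}{e^{\lambda\Delta}-1},$$

and the *breakdown time* $T_0$, defined by $K\,G(T_0)=1/\lambda$. Note that $G(\Delta)=1$ and that $G(T)e^{-\lambda T}$ is increasing. Since $1-e^{-x}$ lies between $\frac12\min\{1,x\}$ and $\min\{1,x\}$, for $T\ge\Delta$ the value $G(T)$ is within a factor 2 of

$$e^{\lambda(T-\Delta)}\min\Big\{\frac T\Delta,\ \max\Big\{1,\frac1{\lambda\Delta}\Big\}\Big\}.\tag{1}$$

## 4 Lower Bounds in Freeway Corridors

A *corridor* with $w\ge2$ roads has columns $0,1,2,\dots$, each containing one node of every road. All $w^2$ links between columns $x$ and $x+1$ are present, with free-flow time 1, and they form *stage* $x$. A link is *straight* if it stays on one road, and is otherwise a *crossover*. For $w=2$ this repeats at every stage the single interchange of the test network in [7].

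The distance between two points exceeds the difference of their column coordinates by at most 2. A geodesic therefore overshoots the coordinates of its ends by at most 1, and so $1\le H\le3$. Other values of $H$ are obtained by changing the unit of time.

The origin will be in column 0 and the destination in column $N$. Links beyond column $N$ take time 1. The driver's *lag* $y_x$ is the time of first arrival in column $x$, minus $x$. It is nonnegative and nondecreasing in $x$. A link has *onset* $\theta$ if its travel time is 1 until time $\theta$ and $\min\{\rho,e^{\lambda(t-\theta)}\}$ afterwards. Put $a=\min\{\rho-1,1\}$.

We first show that congestion forming just behind the fastest vehicle amplifies any lag.

**Lemma 1** *Let $N\ge T-5$ and $M\le\min\{N,\,T_0+4/\lambda\}$. Suppose that every link of stage $x$ has onset $x+b$, for $M\le x<N$, and that*
$$y_M-b\ \ge\ \max\{a,\ \kappa K G(T)e^{-\lambda(T-M)}\}.$$
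*Then $y_N-b\ge\kappa\min\{KG(T),1/\lambda\}$ and $y_N-b\ge(\rho-1)(T-T_0-C/\lambda)$.*

**Proof:** Put $v_x=y_x-b$. Stage $x$ is entered no earlier than time $x+b+v_x$, so
$$v_{x+1}\ge v_x+\min\{\rho,e^{\lambda v_x}\}-1 .$$
While $v_x<(\ln\rho)/\lambda$ we therefore have $v_{x+1}\ge(1+\lambda)v_x$. Since $v_M\ge a$, this lasts at most $C\lambda^{-1}\ln(1/\lambda)$ stages. For $k$ in that range, $(1+\lambda)^k\ge e^{\lambda k-\lambda^2k/2}\ge\frac12e^{\lambda k}$. Hence
$$v_x\ge\min\{\kappa KG(T)e^{-\lambda(T-x)},\ (\ln\rho)/\lambda\}\qquad(M\le x\le N).$$
Taking $x=N$ gives the first claim.

For the second we may assume $T\ge T_0$, so that $KG(T)e^{-\lambda T}\ge e^{-\lambda T_0}/\lambda$. Then $v_x\ge(\ln\rho)/\lambda$ once $x\ge T_0+C/\lambda$, and each later stage adds at least $\rho-1$. ■

**Theorem 2** *Let $h\ge0$, $\Delta=h+\sqrt{H/\lambda}$ and $T\ge h+5\sqrt{H/\lambda}$. In a corridor with $w\ge2$ roads and at least $T$ stages, every rule with horizon $h$ satisfies*
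$$\mathrm{Reg}(T)\ge\kappa\min\{HG(T),\,1/\lambda\},\qquad \mathrm{Reg}(T)\ge p\,(\rho-1)(T-T_0-C/\lambda),$$
*where $p=\max\{\frac12,\,1-C\min\{1,\lambda\Delta\}/w\}$. This holds even if travel times are known never to decrease.*

**Proof:** Here $K=2H$. Set
$$N=\lfloor T\rfloor,\quad B=\lceil2/\sqrt\lambda\,\rceil,\quad L=\lceil h\rceil+2B,\quad J=\min\Big\{\Big\lfloor\frac{N-1}L\Big\rfloor,\Big\lceil\frac1{\lambda L}\Big\rceil\Big\},\quad M=JL .$$
Since $\lambda$ is small, $\Delta\le L\le h+5/\sqrt\lambda-2$ and $1\le J\le B-1$.

For $0\le j<J$, *block* $j$ consists of stages $jL,\dots,(j+1)L-1$. Choose for it a *clear road* $r_j$, uniformly and independently, and let $m_j=(j+1)L-B$. Every link of stage $x$ has onset $x$, with two exceptions:

1. In each block, the crossovers after its first stage always take time $\rho$.
2. In the last $B$ stages of block $j$, the straight links off road $r_j$ have onset $m_j$.

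A driver who knows the scenario joins road $r_j$ in the first stage of block $j$, and joins the destination's road in stage $M$. That driver enters each stage $x$ at time $x$, so $T^*=N$.

Now fix the coins of the rule. Let $r'_j$ be the road on which its driver first reaches column $jL+1$, if this happens by time $jL+B$, and let $r'_j=1$ otherwise. The scenario up to time $jL+B+h\le m_j$ does not depend on $r_j,r_{j+1},\dots$. So $r'_j$ is a function of $r_0,\dots,r_{j-1}$. The number $X$ of blocks with $r'_j\ne r_j$ is therefore binomial with parameters $J$ and $1-1/w$.

We claim that $y_M\ge aX$. This is clear if $y_M>B-1$. Otherwise every column $jL+1$ is reached by time $jL+B$. Suppose that $r_j'\ne r_j$, and follow the driver from that arrival to the first arrival in column $(j+1)L$.

- A backward move adds at least 2 to the lag.
- If there is no backward move, a crossover adds $\rho-1$.
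- If there is neither, stage $m_j+i$ is entered off the clear road at time $m_j+i$ or later, for $0\le i<B$. This adds at least $\min\{\rho-1,\lambda B(B-1)/2\}\ge a$.

The claim follows.

By symmetry of the fair binomial distribution, $X\ge J/4$ with probability at least $\frac12$. By Chebyshev's inequality this probability is also at least $1-16/(wJ)$. On this event $y_M\ge\max\{a,aJ/4\}$. Moreover,
$$J\ge\kappa\min\{T/\Delta,\max\{1,1/(\lambda\Delta)\}\},\qquad\lambda(M-\Delta)=\lambda(J-1)L+\lambda(L-\Delta)\le2 .$$
By (1), and since $T_0\ge\Delta$, Lemma 1 applies with $b=0$.

The regret is at least $y_N$, so averaging over coins and scenarios gives both bounds. For the value of $p$, note that the second bound is trivial unless $T\ge1/\lambda$, in which case $1/J\le C\min\{1,\lambda\Delta\}$. ■

## 5 Periodic Re-routing in General Networks

We now show that Theorem 2 is best possible. Let $P=(p_0,p_1,\dots)$ be a fastest path to the destination $z$, reaching $p_i$ at time $s_i$. Its free-flow length between $p_i$ and $p_j$ is at most $s_j-s_i\le\rho\,d(p_i,p_j)$. The same holds for every plan of the re-routing driver, since frozen travel times also form a scenario.

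Parametrized by length, such a path $\gamma$ satisfies $|t-t'|/\rho-2H\le d(\gamma(t),\gamma(t'))\le|t-t'|$. The stability theorem for quasi-geodesics [2, Theorem III.H.1.7], applied with $H$ as the unit of length, gives a number $R_0=CH$ with the following property. Any path satisfying these inequalities, and any geodesic with the same ends, each lie within $R_0$ of the other. Put $R=2R_0+2H$.

**Lemma 3** *If $\Delta\ge4\rho^2R$, the re-routing driver reaches $z=x_n$ for some $n$. There are indices $0=j_0\le\dots\le j_n$, with $p_{j_n}=z$, such that $d(x_k,p_{j_k})\le R$. The times $\sigma_k=s_{j_k}$ satisfy $\sigma_{k+1}-\sigma_k\ge\Delta/(2\rho^2)$ for $k+1<n$.*

**Proof:** Suppose that $j_k$ has been chosen and that $x_{k+1}\ne z$. The leg from $x_k$ to $x_{k+1}$ took time at least $\Delta$. So its free-flow length is at least $\Delta/\rho$, and $d(x_k,x_{k+1})\ge\Delta/\rho^2\ge4R$.

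Consider a geodesic triangle with corners $x_k$, $p_{j_k}$ and $z$. The node $x_{k+1}$ is within $R_0$ of the side from $x_k$ to $z$, and hence within $R_0+H$ of another side. This cannot be the side from $x_k$ to $p_{j_k}$, whose length is at most $R$. So $x_{k+1}$ is within $2R_0+H$ of the part of $P$ from $p_{j_k}$ onward, and within $R$ of one of its nodes, which we take as $p_{j_{k+1}}$.

Then $\sigma_{k+1}-\sigma_k\ge\Delta/\rho^2-2R\ge\Delta/(2\rho^2)$. Since $\sigma_k\le T^*$, the process ends. ■

**Lemma 4** *Let $E=\Delta-h+\rho H$ and suppose that $\lambda E\le1$. Then $t_{k+1}$ exceeds the earliest possible arrival time at $x_{k+1}$, starting from $x_k$ at time $t_k$, by at most $4\lambda E^2$.*

**Proof:** Let $\tau=t_k+h$, so that $t_{k+1}\le\tau+E$. Consider any path from $x_k$ whose true arrival time is at most $\tau+E$. Its true and frozen timetables agree up to the first node reached at or after time $\tau$. On each later link, the true and frozen travel times differ by a factor at most $e^{\lambda E}$, and these true times sum to at most $E$. So the two arrival times differ by at most $(e^{\lambda E}-1)E\le2\lambda E^2$.

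Apply this both to a truly fastest path to $x_{k+1}$ and to the driver's leg, which is fastest for the frozen times. ■

**Theorem 5** *Suppose that $\Delta\ge\max\{h,CH\}$ and $\lambda K\le\kappa$. In every network, periodic re-routing satisfies*
$$\mathrm{Reg}(T)\le\begin{cases}CK\,G(T)&\text{for }\Delta\le T\le T_0,\\[2pt](\rho-1+CK/\Delta)(T-T_0)+C/\lambda&\text{for }T\ge T_0.\end{cases}$$

**Proof:** Let $K'=2\rho R+4\lambda E^2\le CK$. Imagine a second vehicle which follows $P$ but pauses for time $K'$ at each of $p_{j_1},\dots,p_{j_n}$. Let $u_k$ be the end of its $k$th pause, with $u_0=0$.

We claim that a vehicle leaving $x_k$ at time $t_k$ could reach $p_{j_k}$ by time $u_k$. This holds for $k=0$. If it holds for $k$, then by the first-in-first-out condition that vehicle could reach $p_{j_{k+1}}$ by time $u_{k+1}-K'$, and $x_{k+1}$ at most $\rho R$ later. Lemma 4 gives $t_{k+1}\le u_{k+1}-\rho R$, which proves the claim for $k+1$. In particular, the regret is at most $u_n-T^*$.

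Let $Y(s)$ be the second vehicle's delay, relative to the timetable of $P$, at the last node $p_i$ with $s_i\le s$. We include any pause there except the $n$th. If $T^*\le T$, the regret is at most $Y(T)+K'$.

A link which takes time $c$ in the timetable of $P$ turns a delay $y\ge0$ into a nonnegative delay of at most $y+c(\min\{\rho,e^{\lambda y}\}-1)$. The function $\omega(y)=(1-e^{-\lambda y})/\lambda$ is increasing and concave, and $\omega'(y)(e^{\lambda y}-1)=\lambda\omega(y)$. So the link multiplies $\omega$ by at most $1+\lambda c\le e^{\lambda c}$. A pause adds at most $K'$ to $\omega$. Thus
$$\omega(Y(s))\le K'\sum_{1\le k<n,\ \sigma_k\le s}e^{\lambda(s-\sigma_k)} .$$
If $n>1$, then $\sigma_1+K'=u_1\ge t_1\ge\Delta$, so the first term is at most $Ce^{\lambda(s-\Delta)}$. By Lemma 3 there are at most $2\rho^2s/\Delta$ terms, and each is at most $e^{-\lambda\Delta/(2\rho^2)}$ times the one before. Comparison with (1) gives a constant $C_1\ge1$ such that
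$$\omega(Y(s))\le C_1KG(s)\qquad(s\ge\Delta).$$

Define $s^*$ by $C_1KG(s^*)=1/(2\lambda)$. Then $\Delta\le s^*\le T_0\le s^*+C/\lambda$. We have $y\le2\omega(y)$ whenever $\lambda\omega(y)\le\frac12$, which proves the theorem for $\Delta\le T\le s^*$.

For $T>s^*$, each further link adds at most $(\rho-1)c$ to the delay. Hence
$$Y(T)\le1/\lambda+(\rho-1)(T-s^*+\rho H)+K'\big(1+2\rho^2(T-s^*)/\Delta\big).$$
Since $K/\Delta\le2$, this is at most $C/\lambda\le CKG(T)$ when $T\le T_0$. When $T\ge T_0$ it gives the second bound. ■

For $\Delta=h+\sqrt{H/\lambda}$ we have $K=2H$, and Theorems 2 and 5 match. Two cases deserve mention.

*No forecast.* If $h=0$, then $T_0=\frac1{2\lambda}\ln\frac1{\lambda H}+O(1/\lambda)$. Fix $x>0$, let $T=\frac x\lambda\ln\frac1{\lambda H}$, and let $\lambda H\to0$. In two-road corridors, the least possible value of $\mathrm{Reg}(T)/T$ tends to exactly
$$(\rho-1)\max\Big\{0,\ 1-\frac1{2x}\Big\}.$$
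The free-flow route guarantees $\rho-1$ with no traffic information at all.

*Long forecasts.* If $h\ge1/\lambda$, then $T_0=h+\frac1\lambda\ln\frac1{\lambda H}+O(1/\lambda)$. To guarantee regret $O(1/\lambda)$ in every network with given $H$, it is necessary and sufficient to forecast all but the last $\frac1\lambda\ln\frac1{\lambda H}+O(1/\lambda)$ of the trip.

Without forecasts, the dependence of Theorem 5 on $\Delta$ is also tight.

**Theorem 6** *Let $h=0$, $1\le\Delta\le\kappa/\lambda$ and $T\ge4/\lambda$. In a two-road corridor with at least $T$ stages, periodic re-routing satisfies*
$$\mathrm{Reg}(T)\ge\kappa\min\{KG(T),1/\lambda\},\qquad\mathrm{Reg}(T)\ge(\rho-1)(T-T_0-C/\lambda).$$

**Proof:** Let $M=\lceil3/\lambda\rceil$ and $N=\lfloor T\rfloor-4$. For $M\le x<N$, give every link of stage $x$ the onset $x+4$. The two nodes of column $M$ then always appear equally far from the destination, so each earlier plan reaches that column as quickly as possible. Before column $M$, crossovers take time $1+a$. We choose the times of the straight links there in one of two ways. Each leg covers at most $\Delta+1\le2\Delta$ stages.

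Suppose first that $\Delta\le\lambda^{-1/2}$. Initially the driver's road takes time $e^\lambda$ per link, and the other road takes time 1. Whenever the driver plans from a column $x\le1/\lambda$, the roads exchange these values during the next unit of time, with logarithms varying linearly. At each such planning time, staying appears to cost at least $(M-x)\lambda\ge2$ more than free flow. Crossing at once appears to cost only $a$ more, and is the unique best choice. So the driver crosses every time, and $y_M\ge a/(2\lambda\Delta)$.

Suppose next that $\Delta>\lambda^{-1/2}$. At time $u$ after the latest planning time, the driver's road takes time $\exp(\lambda\max\{0,\min\{u,\Delta-u\}\})$ per link. The other road takes time 1. At planning times the roads look alike, so the driver does not cross. In each complete leg, at least $\Delta/(2\rho)-1$ links are entered with $\Delta/4\le u\le3\Delta/4$, and each of them adds at least $\lambda\Delta/4$ to the lag. There are at least $\lfloor M/(2\Delta)\rfloor$ such legs, so $y_M\ge\kappa\Delta$.

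In both cases column $M$ can be reached by time $M+4$, so $T^*\le N+4\le T$. In both cases $y_M-4\ge\max\{a,\kappa K/(\lambda\Delta)\}$, because $\lambda$ is small. Since $G(T)\le e^{\lambda T}/(\lambda\Delta)$ and $\lambda M\le4$, Lemma 1 applies with $b=4$. ■

In this range the breakdown time is $\lambda^{-1}\ln\big(\Delta/(H+\lambda\Delta^2)\big)+O(1/\lambda)$, whose leading term is greatest at $\Delta=\sqrt{H/\lambda}$. Re-routing at every node reduces it to $O(1/\lambda)$, and so forfeits the whole logarithmic gain.

## 6 Network Geometry and the Value of Anticipation

So far $H$ has been shown to be the right parameter only for the worst networks. We now show that large $H$ makes anticipation valuable in every network with short links. We need the following local form of the theorem of Papasoglu and Pomroy, which is proved in Appendix A.

**Lemma 7** *For each integer $k\ge1$ there is $0<\eta\le\frac15$ with the following property. If no link is longer than $s=\eta H$, then there are points $o,z,p$ and a geodesic $\Gamma$ from $o$ to $z$ such that*
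$$d(o,z)\le30H,\qquad d(o,p)+d(p,z)\le d(o,z)+s,\qquad d(p,\Gamma)>ks .$$

**Theorem 8** *Every network with no link longer than $\kappa H$ has an origin, a destination and two scenarios with $T^*\le31H$, such that every rule with horizon $h\le\kappa H$ has expected regret at least $\kappa\lambda H^2$ in one of them.*

**Proof:** Let $\mu=\rho^{1/3}$. Apply Lemma 7 with $k$ so large that $u=(k-2)s/50$ satisfies $(\mu-1)u>5s$ and $u\ge(\rho+7)s$. Let $q$ be the point of $\Gamma$ with $d(o,q)=d(o,p)$, and then move $o,z,p,q$ to nearest nodes.

Write $D=d(o,z)$, $r(y)=d(o,y)$ and $\tau=r(p)$. Then $|r(q)-\tau|\le2s$, and $p$ and $q$ are at distance at least $50u$ from each other and from $o$ and $z$. Let $P$ and $Q$ be shortest routes from $o$ to $z$ through $p$ and $q$ respectively. Both have length at most $D+4s$. Let $U$ and $V$ be the sets of nodes within $10u$ of $p$ and of $q$. Say that a route *passes* $p$ if it visits a node within $u$ of $p$, and likewise for $q$. We use two facts about routes from $o$ to $z$.

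(i) A route meeting both $U$ and $V$ has length at least $D+9u$. Indeed, between the two visits it travels at least $30u$, while $r$ changes by at most $20u+2s$.

(ii) A route passing neither $p$ nor $q$ travels at least $u$ on links outside $P\cup Q$. Indeed, it travels at least $u$ in the region $|r-\tau|\le u/2$. Any link of $P$ or $Q$ meeting that region has its ends within $u/2+7s$ of $p$ or $q$, and we may enlarge $k$ so that $7s\le u/2$.

For $-1\le\theta\le1$, define *base times* from the free-flow times by three multiplications:

- links outside $P\cup Q$ are multiplied by $\mu$;
- links with both ends in $U$ are multiplied by $\mu^{\max\{\theta,0\}}$;
- links with both ends in $V$ are multiplied by $\mu^{\max\{-\theta,0\}}$.

Let $\alpha(\theta)$ and $\beta(\theta)$ be the least base times of routes passing $p$ and $q$. By (i), $\beta\le D+4s$ for $\theta\ge0$, and $\alpha\le D+4s$ for $\theta\le0$. A route passing $p$ travels at least $u$ within $U$, so $\alpha(1)\ge D+(\mu-1)u>\beta(1)$. Similarly $\beta(-1)>\alpha(-1)$. By continuity we may fix $\theta$ with $\alpha=\beta\le D+4s$. By (ii), every route passing neither point has base time above $D+5s$.

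In the first scenario, the base times of links with both ends in $U$ are multiplied by $\min\{\mu,e^{\lambda(t-\tau-3u)}\}$ from time $\tau+3u$ onward. The second scenario does the same to $V$. By (i), the best route passing one point avoids the set around the other. So $T^*=\alpha\le31H$ in both scenarios.

Fix the coins of a rule with $h\le u$. Its two runs agree up to time $\tau+2u$. Suppose that both have regret at most $s$, and so take time at most $D+5s$. Then each waits at most $5s$ in total, and can be at a node $y$ only between times $r(y)$ and $r(y)+5s$. Each passes $p$ or $q$, and must do so between times $\tau-2u$ and $\tau+2u$. Hence both runs pass the same point, say $p$.

In the first scenario, every link entered between times $\tau+4u$ and $\tau+6u$ then has both ends in $U$. Each takes at least $e^{\lambda u}$ times its base time, and together they take at least $2u-\rho s-5s\ge u$. So the regret is at least $(1-e^{-\lambda u})u\ge\lambda u^2/2$.

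Thus for every outcome of the coins, the two regrets sum to at least $\min\{s,\lambda u^2/2\}\ge\kappa\lambda H^2$. ■

Define the *value of anticipation* of a network as the infimum, over rules with horizon 0, of the worst ratio of expected regret to $T^*$ on trips with $0<T^*\le1/\lambda$.

**Corollary 9** *The value of anticipation is at most $C\sqrt{\lambda H}$. If no link is longer than $\kappa H$, it is at least $\kappa\lambda H$.*

**Proof:** The lower bound follows from Theorem 8. For the upper bound, re-route with $\Delta=\sqrt{H/\lambda}$. If $T^*\ge\Delta/\rho^2$, Theorem 5 with $T=\max\{T^*,\Delta\}$ bounds the regret by $CHT^*/\Delta$. Otherwise the first plan takes time at most $\rho^2T^*<\Delta$, and so is followed to the end. By Assumption 2 it takes time at most $e^{2\lambda\Delta}T^*$. ■

### The importance of reversibility

Among networks with short links and small $\lambda H$, the value of anticipation therefore tends to zero exactly when $\lambda H$ does. Corridors attain the upper bound of Corollary 9, by Theorem 2. Square grids attain the lower bound: there $H$ is proportional to the side of the grid, and following the first plan to the end loses a fraction $O(\lambda H)$. In particular, making the blocks of a grid smaller does not change the order of its worst-case loss. What matters is how far apart nearly equal routes can lie, and not how often the driver may choose.

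The hypothesis of Kaufman and Smith thus holds in this model with three qualifications. Ease of reversal should be measured by $H$. Updates should come at intervals of about $\sqrt{H/\lambda}$. The trip should not last much longer than $\frac1{2\lambda}\ln\frac1{\lambda H}$.

These are worst-case statements about a driver who does not affect traffic. We have not optimized the constants, and those arising from Lemma 7 are far too extreme for numerical use.

## References

[1] Bar-Noy, A. and Schieber, B., "The Canadian Traveller Problem", *Proceedings of the Second ACM-SIAM Symposium on Discrete Algorithms*, 261-270 (1991).

[2] Bridson, M. R. and Haefliger, A., *Metric Spaces of Non-Positive Curvature*, Springer, Berlin (1999).

[3] Chatterji, I. and Niblo, G. A., "A Characterization of Hyperbolic Spaces", *Groups, Geometry, and Dynamics* **1**, 281-299 (2007).

[4] Chen, N., Comden, J., Liu, Z., Gandhi, A., and Wierman, A., "Using Predictions in Online Optimization: Looking Forward with an Eye on the Past", *Proceedings of ACM SIGMETRICS* (2016).

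[5] Falek, A. M., Gallais, A., Pelsser, C., Julien, S., and Theoleyre, F., "To Re-Route, or not to Re-Route: Impact of Real-Time Re-Routing in Urban Road Networks", *Journal of Intelligent Transportation Systems* **26** (2022).

[6] Graf, L., Harks, T., and Sering, L., "Dynamic Flows with Adaptive Route Choice", *Mathematical Programming* **183**, 309-335 (2020).

[7] Kaufman, D. E. and Smith, R. L., "Minimum Travel Time Paths in Dynamic Networks with Application to Intelligent Vehicle/Highway Systems", Technical Report 90-34, Department of Industrial and Operations Engineering, University of Michigan (1990).

[8] Kontogiannis, S. and Zaroliagis, C., "Distance Oracles for Time-Dependent Networks", *Algorithmica* **74** (2016); arXiv:1309.4973.

[9] Lin, M., Liu, Z., Wierman, A., and Andrew, L. L. H., "Online Algorithms for Geographical Load Balancing", *Proceedings of the International Green Computing Conference* (2012).

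[10] Papadimitriou, C. H. and Yannakakis, M., "Shortest Paths Without a Map", *Theoretical Computer Science* **84**, 127-150 (1991).

[11] Papasoglu, P., "Strongly Geodesically Automatic Groups Are Hyperbolic", *Inventiones Mathematicae* **121**, 323-334 (1995).

[12] Westphal, S., "A Note on the $k$-Canadian Traveller Problem", *Information Processing Letters* **106**, 87-89 (2008).

## Appendix A: Proof of Lemma 7

The argument follows the outline of [11] and [3], keeping track of the distances involved. Write $|xy|$ for $d(x,y)$. Put $A=32k^2$ and $S=48kA\cdot3^{8kA}$. Choose $H_0\ge2A$ with $H_0>A+2S\log_2(52H_0)$, and let $\eta=1/H_0$. Scale so that $H=H_0$ and $s=1$. If the lemma fails, the following holds:

$(*)$ Whenever $|oz|\le30H$ and $|op|+|pz|\le|oz|+1$, the point $p$ is within $k$ of every geodesic from $o$ to $z$.

*Step 1: a short detour.* Links are shorter than $H$, so by the minimality of $H$ some geodesic triangle $v_1v_2v_3$ has a point $x$ on side $v_1v_2$ at distance more than $H/2$ from the other two sides. For $i=1,2$, let $a_i$ be the point of side $v_1v_2$ at distance $2H$ from $x$ towards $v_i$, or $v_i$ itself if that is nearer. Let $b_i$ be a nearest point to $a_i$ on the other two sides. Then $|a_ib_i|\le H$ and $|b_1b_2|\le6H$.

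Join $b_1$ to $b_2$ as follows.

- If they lie on one side, follow that side.
- Otherwise, if $|b_1v_3|\le8H$, follow the two sides through $v_3$.
- Otherwise, go from $b_1$ towards $v_3$ for a distance $8H$, to a point $e$. In the triangle $b_1b_2v_3$, the point $e$ is at least $2H$ from side $b_1b_2$, and so within $H$ of side $b_2v_3$. Cross to that side and follow it to $b_2$, a distance of at most $15H$. The crossing stays at least $4H$ from $x$.

Adding the geodesics $a_ib_i$ gives a path from $a_1$ to $a_2$, of length at most $26H$, which stays at least $H/2$ from $x$.

In Steps 2 and 3, $\gamma$ and $\gamma'$ are geodesics from $x$ parametrized by length, and $f(t)=|\gamma(t)\gamma'(t)|$.

*Step 2: if $t\le28H$ and $f(t)\le m$ for an integer $1\le m\le2A$, then $f(t')\le4km$ for all $t'\le t$.* Move from $\gamma(t)$ to $\gamma'(t)$ in $2m$ steps of length at most $\frac12$, and join $x$ to each intermediate point by a geodesic. By $(*)$, each of these geodesics lies within $k$ of the next. So $\gamma(t')$ is within $2km$ of some $\gamma'(t'')$. Comparing distances from $x$ gives $|t'-t''|\le2km$.

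*Step 3: if $S\le t\le H/2$ and $f(t)\le2A$, then $f(t-S)\le A$.* For $0\le i\le j\le t$, put $F(i,j)=|\gamma(i)\gamma'(j)|-(j-i)$. By Step 2, $0\le F\le8kA$.

Start with the interval $[t-S,t]$. If the value of $F$ on its first or last third exceeds the value on the whole by more than 1, pass to that third, and repeat. After at most $8kA$ passes we stop at an interval $[i,j]$ of length at least $48kA$. Let $i'<j'$ be its points of trisection and $m$ its midpoint. Put $o=\gamma(i)$ and $z=\gamma'(j)$.

Consider two routes from $o$ to $z$. The first goes directly to $\gamma'(i')$ and then along $\gamma'$. The second goes along $\gamma$ to $\gamma(j')$ and then directly to $z$. Their lengths are $F(i,i')+j-i$ and $F(j',j)+j-i$, and both are at most $|oz|+1$.

We have $|o\gamma'(i')|\le(j-i)/3+8kA\le m-i\le|o\gamma'(m)|$. So some $\gamma'(y)$ with $i'\le y\le m$ is exactly as far from $o$ as $\gamma(m)$ is. By $(*)$, these two points are within $k$ of one geodesic from $o$ to $z$, and hence within $4k$ of each other. Therefore $|y-m|\le4k$ and $f(m)\le8k$. Step 2 now gives $f(t-S)\le32k^2=A$.

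*Step 4: conclusion.* Choose $n$ with $26H\le2^n<52H$, and divide the path of Step 1 into $2^n$ pieces of length at most 1. Join $x$ to the division points by geodesics $\gamma_0,\dots,\gamma_{2^n}$, taking the first and last along side $v_1v_2$. All have length between $H/2$ and $28H$.

Two consecutive geodesics are within 2 of each other at the parameter where the shorter one ends. By Step 2, they are within $8k\le A$ at parameter $H/2$. By induction on $j$, using the triangle inequality and Step 3, $\gamma_i$ and $\gamma_{i+2^j}$ are within $A$ at parameter $H/2-jS$, provided this is nonnegative.

But $\gamma_0$ and $\gamma_{2^n}$ leave $x$ in opposite directions along a geodesic, so at parameter $t$ they are $2t$ apart. Hence $H-2nS\le A$, contrary to the choice of $H_0$. ■
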